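# THE BAUM–SELL INEQUALITY FROM ONE INEQUALITY OF MEANS

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of L. E. Baum and G. R. Sell [3] on growth transformations of polynomials. The only tool is the fact that $N$ positive numbers with product $1$ have sum at least $N$.

Fix positive integers $q_1,\dots,q_k$. Let $M\cup\partial M$ be the set of arrays $x=(x_{ij})$, $1\le i\le k$, $1\le j\le q_i$, with nonnegative entries and every row sum equal to $1$. Let $M$ consist of those arrays whose entries are all positive. For a polynomial $P$ with nonnegative coefficients, put

$$\lambda_i=\sum_{j=1}^{q_i}x_{ij}\frac{\partial P}{\partial x_{ij}}(x),\qquad \mathscr T(x)_{ij}=\frac{x_{ij}}{\lambda_i}\,\frac{\partial P}{\partial x_{ij}}(x).$$

If $\lambda_i=0$, we let $\mathscr T$ leave the $i$th row unchanged. For $x\in M$ this happens only when $P$ involves no variable of that row.

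**THEOREM (Baum–Sell).** *If $P$ is a polynomial with nonnegative coefficients, homogeneous or not, then*

$$P(x)\le P\bigl(t\mathscr T(x)+(1-t)x\bigr)\qquad(x\in M,\ 0\le t\le1).\tag{1}$$

In § 2 we prove this theorem. In § 3 we compare the proof with the original one and with the logarithmic one, which is the simplest earlier proof known to us, and we credit the ideas it shares with other work.

In § 4 the same argument gives the case of equality. It also allows $x$ to lie on the boundary, and it replaces the segment by all points of $M\cup\partial M$ lying coordinatewise between $x$ and $\mathscr T(x)$.

## 2. Proof of the theorem.

Put $z=\mathscr T(x)$ and $y=tz+(1-t)x$. By continuity in $t$ we may take $t<1$, so that every $y_{ij}$ is positive.

Let $m(x)=c\prod x_{ij}^{\alpha_{ij}}$, with $c>0$, be a term of $P$. Take the number $m(y)/m(x)$ once, and each number $x_{ij}/y_{ij}$ exactly $\alpha_{ij}$ times. Their product is $1$, so by the inequality of arithmetic and geometric means (Lemma 1 below),

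$$\frac{m(y)}{m(x)}+\sum_{i,j}\alpha_{ij}\frac{x_{ij}}{y_{ij}}\ \ge\ 1+\sum_{i,j}\alpha_{ij}.\tag{2}$$

Multiply by $m(x)$ and add over the terms of $P$. Since $\sum_m\alpha_{ij}m(x)=x_{ij}\,\partial P/\partial x_{ij}=\lambda_iz_{ij}$, we obtain the first inequality in

$$P(y)-P(x)\ \ge\ \sum_{i,j}\lambda_i\,\frac{z_{ij}}{y_{ij}}\,(y_{ij}-x_{ij})\ \ge\ \sum_{i,j}\lambda_i\,(y_{ij}-x_{ij})\ =\ 0.\tag{3}$$

The second inequality holds term by term, because $y_{ij}$ lies between $x_{ij}$ and $z_{ij}$: the factor $z_{ij}/y_{ij}$ is at least $1$ when $y_{ij}>x_{ij}$, and at most $1$ when $y_{ij}<x_{ij}$. The last sum vanishes because each row of $x$ and of $y$ has sum $1$. This proves (1). ∎

For completeness we include the classical fact used in (2), with its textbook proof.

**LEMMA 1.** *If $N$ positive numbers have product $1$, their sum is at least $N$, with equality only if all of them equal $1$.*

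*Proof.* This is clear if all the numbers equal $1$, as they must when $N=1$. Otherwise two of them satisfy $a<1<b$, and $(1-a)(b-1)>0$ gives $a+b>1+ab$. Replacing the pair by the single number $ab$ therefore preserves the product and lowers the sum by more than $1$. By induction the new sum is at least $N-1$, so the old sum exceeds $N$. ∎

The inequality in Lemma 1 is itself a special case of the theorem. For $k=1$, $t=1$ and $P=x_1\cdots x_N$, inequality (1) says that $x_1\cdots x_N\le N^{-N}$ for positive numbers with sum $1$. Every proof of (1) thus yields the inequality of the means, and the proof above calls on nothing further.

## 3. Earlier proofs.

The case $t=1$, for homogeneous $P$, is due to L. E. Baum and J. A. Eagon [1]. Baum and Sell [3, Theorem 6] adapt that argument to the segment. They split each term of $P$ into fractional powers and apply Hölder's inequality. They then use the inequality of the means, a lemma on sums of quotients whose inductive proof they omit, and Euler's identity. Nonhomogeneous polynomials need a further construction with dummy variables, which they credit to O. Rothaus [3, Theorem 9].

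The idea of applying the inequality of the means to the ratios $x_{ij}/y_{ij}$ comes from that proof. In (2) we add one more number, $m(y)/m(x)$, to the list. The resulting estimate is linear in $m$ and can simply be summed, so Hölder's inequality and homogeneity are no longer needed. The comparison of signs in (3) takes the place of the lemma on quotients.

The simplest earlier route known to us uses the auxiliary function of Baum, T. Petrie, G. Soules and N. Weiss [2], familiar from the EM algorithm [4]. That function is concave, so the argument extends from $t=1$ to the segment, and we regard this extension as known. In our notation, for $P\ne0$ and with summands having $z_{ij}=0$ omitted, it reads

$$\begin{aligned}
P(x)\log\frac{P(y)}{P(x)}
&\ \ge\ \sum_m m(x)\log\frac{m(y)}{m(x)}
\ =\ \sum_{i,j}\lambda_iz_{ij}\log\frac{y_{ij}}{x_{ij}}\\
&\ \ge\ t\sum_{i,j}\lambda_iz_{ij}\log\frac{z_{ij}}{x_{ij}}\ \ge\ 0 .
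\end{aligned}\tag{4}$$

This takes three convexity estimates: Jensen's inequality with the weights $m(x)/P(x)$, concavity along the segment, and Gibbs' inequality in each row. For $t>0$ the second can be traded for a reduction to $t=1$, by adding suitable multiples of the row sums to $P$, in the spirit of [3, § 5] and [6]. The other two then remain.

The proof in § 2 takes one such estimate, with equal weights. The segment requires no step of its own, and Gibbs' inequality is not used, since one comparison of signs does the work of both. There are no logarithms, fractional powers or auxiliary polynomials. The first line of (4) is sharper than the first inequality of (3), and implies it through $1-1/u\le\log u\le u-1$. The saving comes from the fact that the weaker, rational bound can be reached directly and is visibly nonnegative.

Bounds of this rational form have appeared elsewhere. The first inequality of (3) says that $P$, as a function of the reciprocals $1/x_{ij}$, lies above its tangent plane. Linearization in reciprocal variables is standard in structural optimization, cf. [5]. Y. Yu [8] assumes a matrix form of this convexity in order to prove monotonicity of the iteration $x_j\mapsto \text{const}\cdot x_j(\partial f/\partial x_j)^s$, $0<s\le1$, for optimal design criteria $f$. He notes that any step which improves the tangent bound would serve. R. Zhao [9] has shortened Yu's proof. For $s=1$ their iteration is $\mathscr T$ with a single row, so their work is the closest precedent for our treatment of the endpoint. Termwise bounds on monomials by the inequality of the means are also used by K. Lange and H. Zhou [7]. What we have not found in the literature is the proof of (1) by (2) and the comparison of signs.

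## 4. Boundary points and the case of equality.

The argument in § 2 needs only that each $y_{ij}$ be positive and lie between $x_{ij}$ and $z_{ij}$, and that the rows of $y$ have sum $1$. By keeping track of the zero coordinates we can dispense with positivity, and hence with the appeal to continuity.

**THEOREM 1.** *Let $P$ be a polynomial with nonnegative coefficients, let $x,y\in M\cup\partial M$, and put $z=\mathscr T(x)$. Suppose that*

$$\min(x_{ij},z_{ij})\le y_{ij}\le\max(x_{ij},z_{ij})\qquad\text{for all } i,j.$$

*Then $P(x)\le P(y)$, with equality only if $y=x$.*

*Proof.* Call a term $m$ of $P$ *active* if $m(x)>0$. Let $S$ be the set of pairs $(i,j)$ whose variable occurs in some active term. The identity

$$\sum_{m\text{ active}}\alpha_{ij}m(x)=\lambda_iz_{ij}$$

shows that $(i,j)\in S$ exactly when $\lambda_iz_{ij}>0$. On $S$ both $x_{ij}$ and $z_{ij}$ are positive, and hence so is $y_{ij}$. Off $S$ we have either $z_{ij}=0$, or $\lambda_i=0$ and $z_{ij}=x_{ij}$. In both cases

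$$y_{ij}\le x_{ij}\qquad\bigl((i,j)\notin S\bigr).\tag{5}$$

Each active term satisfies (2), with the sums taken over $S$. Each other term satisfies $m(y)\ge0=m(x)$. Adding and comparing signs as before, and then using (5), we get

$$P(y)-P(x)\ \ge\ \sum_{S}\lambda_i\frac{z_{ij}}{y_{ij}}(y_{ij}-x_{ij})\ \ge\ \sum_{S}\lambda_i(y_{ij}-x_{ij})\ \ge\ \sum_{i,j}\lambda_i(y_{ij}-x_{ij})=0 .$$

If $P(y)=P(x)$, then (2) is an equality for every active term, and Lemma 1 gives $y_{ij}=x_{ij}$ on $S$. By (5) we then have $y_{ij}\le x_{ij}$ for all $i,j$. The row sums of $x$ and $y$ agree, so $y=x$. ∎

**COROLLARY.** *Let $P$ be a polynomial with nonnegative coefficients, let $x\in M\cup\partial M$, and let $t_1,\dots,t_k\in[0,1]$. Put*

$$y_{ij}=t_i\mathscr T(x)_{ij}+(1-t_i)x_{ij}.$$

*Then $P(x)\le P(y)$. When every $t_i$ is positive, equality holds exactly when $\mathscr T(x)=x$.*

*Proof.* The point $y$ satisfies the hypotheses of Theorem 1. When every $t_i$ is positive, $y=x$ is equivalent to $\mathscr T(x)=x$. ∎

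The corollary contains the inequalities of Theorems 6 and 9 of [3] with their cases of equality, as well as the version in [3, § 5] with a separate parameter for each row. At a boundary point where some $\lambda_i$ vanishes, it refers to our convention for $\mathscr T$, which need not agree with the continuous extension studied in [3, Theorem 7].
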